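# SHARP ASYMPTOTIC BOUNDS FOR MINIMAX NONPARAMETRIC PREDICTION UNDER A NON-ANCILLARY STOPPING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_1,U_2,\ldots$ be independent observations from an unknown distribution $P$, collected until a known, possibly randomized, stopping time $N$. The sum of $m$ future values of a bounded vector function $z$ is to be predicted under quadratic loss. Wilczyński found the minimax risk for $N$ independent of the observations. We compare the minimax risk under a stopping rule with the largest value that his formula takes on the possible laws of $N$. As $m\to\infty$, the worst ratio is asymptotic to $(D^2/2\rho^2)\log\log m$, where $D>0$ and $\rho$ are the diameter and the circumradius of the range of $z$. If the probabilities of the values of $N$ vary with $P$ by a factor of at most $1+\eta$, the ratio is at most $1+(1+o(1))\eta\log(1/\eta)$ as $\eta\to0$, uniformly in $m$. This bound is sharp when $D=2\rho$, in particular for real valued $z$.

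## 1. Introduction

Let $\mathcal P$ be the set of all distributions on a measurable space $(\mathcal Y,\mathcal B)$, and let $U_1,U_2,\ldots$ be independent with an unknown common law $P\in\mathcal P$. We observe $U^N=(U_1,\ldots,U_N)$, where $N$ is a *stopping rule*. This means that $N\in\{0,1,\ldots\}$ almost surely for every $P$, and
$$\Pr(N=n\mid U_1,U_2,\ldots)=\phi_n(U^n)$$
for known measurable functions $\phi_n$ which do not depend on $P$. Thus randomization is allowed. A further sample $V_1,\ldots,V_m$ from $P$, with $m>1$, is independent of $(N,U_1,U_2,\ldots)$. Given a bounded measurable $z:\mathcal Y\to R^k$, we predict $Y^m=\sum_{j=1}^m z(V_j)$ with the loss
$$\|d-Y^m\|^2,\qquad \|x\|^2=x^TCx, \tag{1}$$
where $C$ is symmetric and nonnegative definite.

Wilczyński [12] solved this problem for a sample size which has a known law $f$ and is independent of the observations. He found an affine minimax predictor and a formula $v_m(f)$ for the minimax risk. We ask how far this solution extends to a sample size which depends on the data, and whose law $f_P$ may therefore depend on $P$. A cautious way to use the formula is then to take $\sup_P v_m(f_P)$.

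We show that the minimax risk can exceed even this value by a factor of order $\log\log m$, and by no more, and we find the asymptotic constant. The lower bound holds for all predictors, including those designed for the given stopping rule. At the other extreme, the solution in [12] is stable under small departures from ancillarity, but its relative error is in general not linear in the size of the departure.

The work [12] continues the study of ancillarity paradoxes by Brown [4], He [7] and Amrhein [1]. Jokiel-Rokita [8] treated an ancillary sample size with an unknown law. For data-dependent sample sizes, the closest results known to us are the following. Shin, Ramdas and Rinaldo [11] bounded the risk of the stopped sample mean by means of negative moments of $N$ under the true distribution. In terms of $h=E_P(1/N)$ alone, their bound has order $h\log(1/h)$. Kirichenko and Grünwald [9] obtained the minimax rate $n^{-1}\log\log n$ for a normal mean, when the loss is divided by the rate and the stopping time may depend on the estimator and on the true mean. Duchi and Haque [6] proved iterated logarithm lower bounds for time-uniform confidence statements, using parameters in a Cantor set.

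In our problem the loss is not rescaled, and one stopping rule is announced before the predictor is chosen. A rule which is to give a large ratio must also keep $v_m(f_P)$ small for all $P$ at once. This requirement is the difficulty in the lower bound, and it is also the source of the upper bound. In particular, if $E_P(1/N)\le h$ for every $P$, the order $h\log(1/h)$ improves to the sharp value $\frac12D^2h\log\log(1/h)$.

Sections 2 and 3 contain the main result. Sections 4 and 5 deal with nearly ancillary rules. In the last section we show that neither upper bound survives if $N$ may look ahead, even when $N$ is exactly ancillary.

## 2. Minimax risk under a stopping rule

We write
$$Z=z(U_1),\quad p=E_PZ,\quad X^n=\sum_{i=1}^nz(U_i),\quad R_1(P)=E_P\|Z-p\|^2,$$
$$\rho^2=\sup_{P\in\mathcal P}R_1(P),\qquad D=\sup_{y,y'\in\mathcal Y}\|z(y)-z(y')\|,$$
and assume throughout that $D>0$. By independence, the risk of a predictor $d=d(N,U^N)$ is
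$$R(d,P)=mR_1(P)+m^2E_P\|d/m-p\|^2. \tag{2}$$

We use the following results of [12, Theorem 1 and Section 3]. There is a point $p_0$ such that
$$R_1(P)+\|p-p_0\|^2\le\rho^2,\qquad P\in\mathcal P. \tag{3}$$
Taking point masses gives $\|z-p_0\|\le\rho$, so $\rho$ is the circumradius of the range of $z$. If $N$ is independent of the observations and has law $f$, then for a certain $A_0=A_0(m,f)\in[0,\infty)$ the predictor
$$d^0=m\,\frac{X^N+A_0p_0}{N+A_0}\quad(N>0),\qquad d^0=mp_0\quad(N=0) \tag{4}$$
is minimax, and the minimax risk is
$$v_m(f)=m^2\rho^2\Big[f(0)+\sum_{n\ge1}\frac{A_0^2f(n)}{(n+A_0)^2}\Big]
=\rho^2\sup_{A>0}\frac{A}{A+1}\Big[m+m^2\sum_{n\ge0}\frac{f(n)}{n+A}\Big]. \tag{5}$$
To obtain the second form, note that for each $A$ the expression on the right is a limit of the Dirichlet Bayes risks computed in [12], so it is at most $v_m(f)$. It equals $v_m(f)$ at $A=A_0$ if $A_0>0$, and tends to $v_m(f)$ as $A\to0$ if $A_0=0$.

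For a stopping rule $N$ put
$$f_P(n)=E_P\phi_n(U^n),\qquad r_m(N)=\inf_d\sup_PR(d,P),\qquad \bar v_m(N)=\sup_Pv_m(f_P).$$
For $1\le K<\infty$, let $\mathcal S_K$ be the class of stopping rules with
$$f_P(n)\le Kf_Q(n)\qquad\text{for all } n\ge0 \text{ and } P,Q\in\mathcal P.$$
Thus $\mathcal S_1$ consists of the ancillary stopping rules. Let $\mathcal S_\infty$ be the class of all stopping rules, and define
$$\Gamma(m,K)=\sup_{N\in\mathcal S_K}\frac{r_m(N)}{\bar v_m(N)}.$$
Finally, let $\hat p=X^N/N$ if $N>0$, and $\hat p=p_0$ if $N=0$. Our main result is the following.

**Theorem 1.** *Let $m\to\infty$ and $K\to\infty$ in any manner, the value $K=\infty$ being allowed. Then*
$$\Gamma(m,K)=\Big(\frac{D^2}{2\rho^2}+o(1)\Big)\log\min(K,\log m).$$
*The upper bound is achieved by the predictor $m\hat p$, which does not use the functions $\phi_n$. The lower bound is achieved by randomized rules with $1\le N\le m$.*

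The proof also gives a statement about estimation.

**Corollary.** *Let $\mathcal T_h$ be the class of stopping rules $N\ge1$ such that $E_P(1/N)\le h$ for all $P\in\mathcal P$. As $h\to0$,*
$$\sup_{N\in\mathcal T_h}\ \inf_{d}\ \sup_{P}E_P\|d(N,U^N)-p\|^2=\Big(\frac{D^2}{2}+o(1)\Big)h\log\log\frac1h .$$

For a rule in $\mathcal T_h$ which is independent of the observations, the sample mean has risk at most $\rho^2h$.

## 3. Proof of the main result

Replacing $z$ by $C^{1/2}(z-p_0)/\rho$ and $C$ by the identity divides all the risks under consideration by $\rho^2$. In Sections 3–5 we may therefore assume that the norm is the Euclidean norm $|\cdot|$ and that
$$p_0=0,\qquad \rho=1,\qquad |z|\le1.$$
We write $\delta=D/2$ for the normalized function, so the constant in Theorem 1 is $2\delta^2$. We also put $S_n=X^n-np$. If $Q$ has density $q$ with respect to $P$, the definition of a stopping rule gives
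$$E_P\Big[\prod_{i=1}^nq(U_i);\,N=n\Big]=f_Q(n). \tag{6}$$

We first bound the error of $\hat p$ by mixtures of likelihood ratios, to which (6) applies. Then we construct a rule which favours stopping when the sample mean lies at the centre of a gap of a Cantor set.

### The upper bound

The next lemma combines the method of mixtures (see Robbins [10]) with a Gaussian perturbation argument of the kind used by Catoni and Giulini [5]. Fix $P$, let $\psi(t)=\log E_Pe^{t^TZ}$, and let $Q_t$ have density $e^{t^Tz-\psi(t)}$ with respect to $P$. For $\tau>0$ put
$$L_n(\tau)=E_\Xi\exp\{\Xi^TX^n-n\psi(\Xi)\},\qquad \Xi\sim\mathcal N(0,\tau I).$$

**Lemma 1.** *For $n\ge1$ and $\tau>0$,*
$$\frac{|S_n|^2}{n}\le\Big(\delta^2+\frac1{n\tau}\Big)\big(2\log L_n(\tau)+n\tau\big).$$

*Proof.* Shifting the Gaussian integral by $t\in R^k$ gives
$$L_n(\tau)=E_\Xi\exp\Big\{(t+\Xi)^TX^n-n\psi(t+\Xi)-\frac{t^T\Xi}{\tau}-\frac{|t|^2}{2\tau}\Big\}.$$
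The variable $t^TZ$ has a range of length at most $2\delta|t|$. By Jensen's inequality and Hoeffding's lemma,
$$E_\Xi\psi(t+\Xi)\le\log E_Pe^{t^TZ+\tau|Z|^2/2}\le t^Tp+\frac{\delta^2|t|^2}{2}+\frac\tau2 .$$
Another application of Jensen's inequality yields
$$\log L_n(\tau)\ge t^TS_n-\Big(n\delta^2+\frac1\tau\Big)\frac{|t|^2}{2}-\frac{n\tau}2 .$$
Take $t=S_n/(n\delta^2+1/\tau)$. □

Let $N\in\mathcal S_K$, put $v=\bar v_m(N)/m^2$, and fix $A\ge1$. By (5),
$$\frac1m\le v,\qquad E_Q\frac1{N+A}\le\Big(1+\frac1A\Big)v\quad\text{for all }Q\in\mathcal P. \tag{7}$$
We bound $E_P|\hat p-p|^2$ on three events.

By (7), the event $\{N<A^2\}$ has probability at most $(A+1)^2v$. Since $|\hat p-p|\le2$, it contributes at most $4(A+1)^2v$.

By Doob's inequality for the reversed martingale $S_n/n$, the event $\{N\ge m\}$ contributes at most
$$E_P\sup_{n\ge m}|S_n/n|^2\le4/m\le4v.$$

For the event $\{A^2\le N<m\}$, put $J_0=\lceil\log_2m\rceil$, $B=\min(K,J_0)$, and
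$$L_n^*=L_n(A2^{-j})\qquad\text{for }2^j\le n<2^{j+1},\quad 0\le j<J_0 .$$
By (6), $E_P[L_n(\tau);N=n]=E_\Xi f_{Q_\Xi}(n)$. This has two consequences. If $K<\infty$, then $E_P[L_n^*;N=n]\le Kf_P(n)$. Also, for each fixed $\tau$, (7) gives $E_P[L_N(\tau)/(N+A)]\le(1+1/A)v$. Since $L_n^*\le\sum_{0\le j<J_0}L_n(A2^{-j})$, these two bounds together imply
$$E_P\Big[\frac{L_N^*}{N+A};\,1\le N<m\Big]\le B\Big(1+\frac1A\Big)v. \tag{8}$$
On the event in question, $1/N\le(1+1/A)/(N+A)$, and the value of $\tau$ used in $L_N^*$ satisfies $A\le N\tau<2A$. Lemma 1 and the inequality $\log x\le\log B+x/B$ therefore give
$$|\hat p-p|^2\le\frac{2(1+1/A)(\delta^2+1/A)}{N+A}\Big(\log B+\frac{L_N^*}B+A\Big).$$
Using (7) and (8) and adding the three contributions, we obtain
$$E_P|\hat p-p|^2\le v\Big[2\Big(1+\frac1A\Big)^2\Big(\delta^2+\frac1A\Big)(\log B+1+A)+4(A+1)^2+4\Big]. \tag{9}$$

The first term of (2) is at most $m\le m^2v$, and $\log B=\log\min(K,\log m)+O(1)$. Letting first $m,K\to\infty$ and then $A\to\infty$ proves the upper bound.

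### The lower bound

Given $0<\delta'<\delta$, choose $y_+,y_-$ with $|z(y_+)-z(y_-)|\ge2\delta'$. Put $\xi_i=1$ if $z(U_i)=z(y_+)$, and $\xi_i=-1$ otherwise. Under every $P$, the $\xi_i$ are independent signs with a common mean $\theta\in[-1,1]$. Let $\bar\xi_n$ be the average of the first $n$ of them.

Call $N\ge1$ a *sign rule* if its functions $\phi_n$ depend only on the signs. Its law then depends only on $\theta$ and is written $f_\theta$. Let $\mathcal E(N)$ be the minimax squared error for estimating $\theta$ from $(N,\xi_1,\ldots,\xi_N)$. Restricting $P$ to laws on $\{y_+,y_-\}$ and projecting estimators on the line through $z(y_+)$ and $z(y_-)$, we get
$$\inf_d\sup_PE_P|d-p|^2\ge\delta'^2\mathcal E(N). \tag{10}$$
By (5), $v_m(f_P)\le m+m^2E_P(1/N)$. Since $\delta'<\delta$ is arbitrary, every sign rule in $\mathcal S_K$ satisfies
$$\Gamma(m,K)\ge\frac{\delta^2\,\mathcal E(N)}{1/m+\sup_\theta E_\theta(1/N)}. \tag{11}$$

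As in [6], the prior in the next lemma is carried by a set of Cantor type. The point of the construction is that no $\theta$ can be near the centre of a gap at more than one scale.

**Lemma 2.** *There are numbers $H_J\to\infty$ and $\gamma_J\sim2\log J$ with the following property. For every sufficiently large integer $J$ and every integer $m\ge8(2J)^{4J}$, some sign rule $N\in\mathcal S_{2J}$ with $N\le m$ satisfies*
$$\sup_\theta E_\theta\frac1N\le\frac{H_J}m,\qquad \mathcal E(N)\ge\gamma_J\frac{H_J}m .$$

*Proof.* All asymptotic statements refer to $J\to\infty$ and are uniform in the other variables. Put
$$b=2J,\qquad a=\lfloor\sqrt{2\log J}\rfloor-1,\qquad n_j=b^{2j},\qquad \Delta_j=ab^{-j}\qquad(1\le j\le J).$$
Then $n_j\Delta_j^2=a^2\sim2\log J$, $a^2/b\to0$, and $Je^{-a^2/2}\to\infty$. Define
$$T_j=\Big\{\sum_{1\le i<j}s_i\Delta_i:\ s_i=\pm1\Big\},\qquad 1\le j\le J+1,$$
so that $T_1=\{0\}$. We have $\sum_{i>j}\Delta_i\le2\Delta_j/b$. Hence all these sets lie in $[-2a/b,2a/b]$, and for $j\le J$ distinct points of $T_j$ are at least $b\Delta_j$ apart. For $c\in T_j$ both $n_j$ and $n_jc$ are even integers, so $c$ is a possible value of $\bar\xi_{n_j}$. It is the most probable value when $\theta=c$, whence
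$$\pi_j(c):=\Pr\nolimits_c(\bar\xi_{n_j}=c)\ge\frac1{n_j+1}.$$

*The rule.* Put
$$\phi_{n_j}=\frac{n_j}m\Big(\frac1J+\sum_{c\in T_j}\frac{\mathbf 1\{\bar\xi_{n_j}=c\}}{\pi_j(c)}\Big),\qquad \phi_m=1-\sum_{j=1}^J\phi_{n_j},$$
and $\phi_n=0$ for all other $n$. We have $n_J<m$ and
$$\sum_j\phi_{n_j}\le\sum_j\frac{n_j(n_j+2)}m\le\frac{4b^{4J}}m\le\frac12 .$$
So these functions define a stopping rule: stop as soon as their partial sum reaches an independent uniform variable.

For a sequence $x$ of $n$ signs with average $c\in(-1,1)$,
$$\Pr\nolimits_\theta(x)=\Pr\nolimits_c(x)\,e^{-nI(c,\theta)},\qquad I(c,\theta)=\int_\theta^c\frac{c-u}{1-u^2}\,du, \tag{12}$$
where $I$ is the Kullback–Leibler divergence. The integral shows that
$$\frac{(c-\theta)^2}2\le I(c,\theta)\le\frac{(c-\theta)^2}{2(1-\max(c^2,\theta^2))}. \tag{13}$$

*The law of $N$.* By (12),
$$f_\theta(n_j)=\frac{n_j}m\Big(\frac1J+\sum_{c\in T_j}e^{-n_jI(c,\theta)}\Big).$$
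Let $u_j$ be the distance from $\theta$ to $T_j$. Apart from one nearest point, the points of $T_j$ on either side of $\theta$ lie at distances at least $b\Delta_j/2,\ 3b\Delta_j/2,\ldots$ from it. By (13), their total contribution to the sum is at most $2\sum_{l\ge0}e^{-a^2b^2(2l+1)^2/8}$, which is at most $1/J$ for large $J$. Thus
$$\frac1J\le\frac{m}{n_j}f_\theta(n_j)\le\frac2J+e^{-n_ju_j^2/2}. \tag{14}$$
Together with $1/2\le f_\theta(m)\le1$, this shows that $N\in\mathcal S_{2J}$.

For each $\theta$, at most one index $l\le J$ satisfies $u_l<(1-2/b)\Delta_l$. Indeed, let $l$ be such an index and let $j<l$. Then $\theta$ is within $\Delta_{j+1}+\dots+\Delta_l\le2\Delta_j/b$ of a point of $T_{j+1}$. Every point of $T_{j+1}$ is at distance exactly $\Delta_j$ from $T_j$. Hence $u_j\ge(1-2/b)\Delta_j$. Summing (14) and adding the term for $N=m$, we find that
$$mE_\theta\frac1N\le H_J:=4+Je^{-a^2(1-2/b)^2/2}.$$
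Since $a^2/b\to0$, we have $H_J\sim Je^{-a^2/2}\to\infty$.

*The Bayes risk.* Let $\theta=\sum_{i=1}^Js_i\Delta_i$, where the $s_i$ are independent uniform signs. Fix $j$ and write $\theta=c+u$, with $c=\sum_{i<j}s_i\Delta_i\in T_j$. Given $c$ and $|u|$, the sign of $u$ is uniform. Moreover $1-2/b\le|u|/\Delta_j\le1+2/b$. By (13),
$$n_jI(c,c\pm u)\le\frac{a^2(1+2/b)^2}{2(1-4a^2/b^2)}=\frac{a^2}2+o(1).$$
For every real $t$ we have $\frac12[(t-c-u)^2+(t-c+u)^2]\ge u^2$. Hence, by (12), given $c$ and $|u|$, the event $\{N=n_j,\ \bar\xi_{n_j}=c\}$ contributes to the expected loss of any estimator at least
$$u^2e^{-a^2/2-o(1)}\sum_{x:\ \bar x=c}\phi_{n_j}(x)\Pr\nolimits_c(x)\ \ge\ u^2e^{-a^2/2-o(1)}\,\frac{n_j}m\ \ge\ (1-o(1))\frac{a^2e^{-a^2/2}}m .$$
These events are disjoint for different $j$. Averaging over the prior and summing over $j$ gives $\mathcal E(N)\ge(1-o(1))a^2Je^{-a^2/2}/m$, as required. □

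Now put $\Lambda=\min(K,\log m)$ and $J=\lfloor\Lambda/(5\log\Lambda)\rfloor$. For large $\Lambda$ we have $2J\le\Lambda\le K$ and $8(2J)^{4J}\le8e^{4\Lambda/5}\le m$. Also $\log J\sim\log\Lambda$. By (11) and Lemma 2,
$$\Gamma(m,K)\ge\delta^2\gamma_J\frac{H_J}{1+H_J}=(2\delta^2+o(1))\log\Lambda .$$
This proves Theorem 1. □

*Proof of the Corollary.* For the upper bound, apply (9) with $K=\infty$ and $m=\lceil h^{-2}\rceil$. Then $v\le h+h^2$ and $\log B=\log\log(1/h)+O(1)$. Let $h\to0$ and then $A\to\infty$.

For the lower bound, take $\Lambda=\log(1/h)$, $J=\lfloor\Lambda/(5\log\Lambda)\rfloor$ and $m=\lceil H_J/h\rceil\ge e^\Lambda$. The rule of Lemma 2 belongs to $\mathcal T_h$, and $H_J/m\sim h$. Apply (10) and let $\delta'\uparrow\delta$. Undoing the normalization turns the constant $2\delta^2$ into $D^2/2$. □

## 4. The affine predictor when N is nearly ancillary

We now let $K$ tend to $1$. The next theorem shows that the predictor (4) remains nearly minimax, uniformly in the dimension, in $m$ and in the law of $N$.

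**Theorem 2.** *There is a universal function $\omega:[0,1]\to[0,\infty)$, with $\omega(0)=0$ and*
$$\omega(\eta)\le(1+o(1))\,\eta\log(1/\eta)\qquad\text{as }\eta\to0,$$
*for which the following holds. Let $0\le\eta\le1$, $N\in\mathcal S_{1+\eta}$ and $Q\in\mathcal P$. Let $d^0$ be the predictor (4) computed from $f=f_Q$. Then*
$$\frac{v_m(f)}{1+\eta}\le r_m(N)\le\sup_PR(d^0,P)\le(1+\omega(\eta))\,v_m(f).$$

For $\eta=0$, this says that the solution in [12] is valid for every ancillary stopping rule. That case is essentially Basu's theorem [2] for the unordered sample. Completeness by itself gives no bound for $\eta>0$, and we replace it by an estimate for entire functions.

For $0\le\eta\le1$ and $l=1,2$, let $\beta_l=\beta_l(\eta)$ be the supremum of $|G^{(l)}(0)|$ over the entire functions $G$ such that
$$|G(x)|\le\eta/2,\qquad |G(x+iy)|\le4e^{y^2/2}\qquad(x,y\in R). \tag{15}$$
These numbers are finite by Cauchy's estimates, and they vanish for $\eta=0$.

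**Lemma 3.** *As $\eta\to0$, we have $\beta_l(\eta)\le(1+o(1))\,\frac\eta2\,(2\log(1/\eta))^{l/2}$.*

*Proof.* Define $W>0$ by $e^{W^2/2}=8/\eta$. On the lines $|y|=W$, (15) gives $|G|\le(\eta/2)e^{W^2}$. By the three lines theorem, $|G(x+iy)|\le(\eta/2)e^{W|y|}$ for $|y|\le W$. So $F(u)=(2/\eta)G(u/W)$ satisfies
$$|F(u)|\le e^{|\operatorname{Im}u|}\qquad\text{for }|\operatorname{Im}u|\le W^2 .$$
By Montel's theorem, every sequence of such functions with $\eta\to0$ has a locally uniformly convergent subsequence. Its limit is entire, has exponential type at most $1$, and is bounded by $1$ on the real line. By Bernstein's inequality [3, Chapter 11], all derivatives of such a function are bounded by $1$ on the real line. Hence $|F^{(l)}(0)|\le1+o(1)$ uniformly in $G$. Finally, $G^{(l)}(0)=(\eta/2)W^lF^{(l)}(0)$. □

**Lemma 4.** *Let $0\le\eta\le1$, $N\in\mathcal S_{1+\eta}$, $n\ge1$ and $f_P(n)>0$. Write $E_n=E_P(\,\cdot\mid N=n)$. Then*
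$$|E_nS_n|\le\sqrt n\,\beta_1,\qquad E_n|S_n|^2\le n\,(R_1(P)+\beta_1+\beta_2).$$

*Proof.* Let $\zeta$ be a bounded measurable real function with mean $0$ and variance $1$ under $P$, and write $\zeta_i=\zeta(U_i)$. Consider the entire function
$$g(\alpha)=E_n\prod_{i=1}^n\Big(\cos\frac\alpha2+\zeta_i\sin\frac\alpha2\Big)^2 .$$
For complex $\alpha$, the function $|\cos(\alpha/2)+\zeta\sin(\alpha/2)|^2$ has $P$-integral $\cosh(\operatorname{Im}\alpha)$. Normalize it to the density of a law $Q_\alpha$. By (6),
$$|g(\alpha)|\le\cosh^n(\operatorname{Im}\alpha)\,\frac{f_{Q_\alpha}(n)}{f_P(n)}\le2e^{n(\operatorname{Im}\alpha)^2/2}.$$
For real $\alpha$ we have $g(\alpha)=f_{Q_\alpha}(n)/f_P(n)$. If $g_*$ is the infimum of these values, then $g_*\le g(0)=1$, and $g_*\le g\le(1+\eta)g_*\le g_*+\eta$ on the real line. Therefore $G(u)=g(u/\sqrt n)-g_*-\eta/2$ satisfies (15), and
$$|g'(0)|\le\sqrt n\,\beta_1,\qquad |g''(0)|\le n\beta_2 .$$
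The $i$th factor in $g$ equals $1+\zeta_i\alpha+(\zeta_i^2-1)\alpha^2/4+O(\alpha^3)$. Consequently,
$$g'(0)=E_n\sum_i\zeta_i,\qquad g''(0)=E_n\Big[\Big(\sum_i\zeta_i\Big)^2-n-\frac12\sum_i(\zeta_i^2-1)\Big].$$
By rescaling, every bounded centred $\zeta$ with variance $\sigma^2$ satisfies
$$\Big|E_n\sum_i\zeta_i\Big|\le\sigma\sqrt n\,\beta_1, \tag{16}$$
$$E_n\Big(\sum_i\zeta_i\Big)^2\le n\sigma^2(1+\beta_2)+\frac12E_n\sum_i(\zeta_i^2-\sigma^2). \tag{17}$$
Both inequalities are trivial when $\sigma=0$.

The first assertion follows from (16) with $\zeta=t^T(z-p)$, $|t|=1$. Summing (17) over the coordinates of $z-p$ gives
$$E_n|S_n|^2\le nR_1(P)(1+\beta_2)+\frac12E_n\sum_i\big(|z(U_i)-p|^2-R_1(P)\big).$$
The function $|z-p|^2$ takes values in $[0,4]$, so its standard deviation is at most $2$. By (16), the last term is at most $\sqrt n\,\beta_1$. Since $R_1(P)\le1$, the second assertion follows. □

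*Proof of Theorem 2.* Let $\kappa_n(P)$ be the conditional risk of $d^0$ given $N=n$ in the model with an independent sample size. Thus
$$\kappa_n(P)=mR_1(P)+m^2\frac{nR_1(P)+A_0^2|p|^2}{(n+A_0)^2}\quad(n\ge1),\qquad \sum_{n\ge0}f(n)\kappa_n(P)\le v_m(f).$$
Letting $R_1(P)\to1$ here, and using the first form of (5), we get
$$m^2\sum_{n\ge1}\frac{nf(n)}{(n+A_0)^2}\le v_m(f),\qquad m^2\sum_{n\ge1}\frac{A_0^2f(n)}{(n+A_0)^2}\le v_m(f). \tag{18}$$

Under the stopping rule, the conditional risk given $N=0$ is still $\kappa_0(P)$. On $\{N=n\}$ with $n\ge1$ we have $d^0/m-p=(S_n-A_0p)/(n+A_0)$. By Lemma 4, $|p|\le1$ and $2A_0\sqrt n\le n+A_0^2$, the conditional risk is at most
$$\kappa_n(P)+m^2\,\frac{n(2\beta_1+\beta_2)+A_0^2\beta_1}{(n+A_0)^2}.$$
Since $f_P\le(1+\eta)f$, (18) gives the upper bound with
$$\omega(\eta)=(1+\eta)(1+3\beta_1+\beta_2)-1.$$
By Lemma 3, this function has the stated properties.

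For the lower bound, use a Dirichlet prior with parameter $AP'$, where $A>0$ and $P'$ is carried by finitely many points with distinct values of $z$. The supremum of $R_1(P')$ over such laws is $1$. A Dirichlet law with total mass $M$ and mean $\bar P$ satisfies
$$E|p-Ep|^2=\frac{R_1(\bar P)}{M+1},\qquad ER_1(P)=\frac{M\,R_1(\bar P)}{M+1}.$$
The factor $\phi_N$ cancels in Bayes' formula, so the posterior is a Dirichlet law with total mass $N+A$. The posterior squared error of the Bayes estimator of $p$ is therefore $E[R_1(P)\mid N,U^N]/(N+A)$. By (2), the Bayes risk equals
$$E\Big[R_1(P)\Big(m+m^2\sum_n\frac{f_P(n)}{n+A}\Big)\Big]\ge\frac{R_1(P')}{1+\eta}\cdot\frac A{A+1}\Big(m+m^2\sum_n\frac{f(n)}{n+A}\Big).$$
Take the supremum over $P'$ and $A$, and use (5). □

## 5. The failure of a linear error bound

By Theorem 2, a nearly ancillary rule can lower the minimax risk by a relative amount of at most $\eta$. One might expect the possible increase to be $O(\eta)$ as well, at least for a predictor adapted to the rule. This is not so.

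**Theorem 3.** *Suppose that $D=2\rho$, which is always the case for $k=1$. Then, as $\eta\to0$,*
$$\sup_{m>1}\Gamma(m,1+\eta)=1+(1+o(1))\,\eta\log(1/\eta).$$
*The same holds with $\liminf_{m\to\infty}$ in place of $\sup_{m>1}$. The lower bound is achieved by randomized rules which take only two values.*

*Proof.* Theorem 2 gives the upper bound, so it suffices to bound $\Gamma_*=\liminf_{m\to\infty}\Gamma(m,1+\eta)$ from below. Here $\delta=1$. Fix $0<\eta\le1$ and define $\varepsilon$, $\lambda$, $w>0$ and $\ell$ by
$$\varepsilon=\frac\eta{2+\eta},\qquad \lambda=e^{-w^2/2}=\varepsilon(1-\varepsilon),\qquad \ell=\frac{2\pi}w .$$
For $s>0$ let $\chi_s(x)=e^{-x^2/(2s)}\cos wx$. With $n=\lfloor\sqrt m\rfloor$, consider the sign rule $N\in\{n,m\}$ given by
$$\phi_n=\tfrac12\big(1-\chi_s(\sqrt n\,\bar\xi_n)\big),\qquad \phi_m=1-\phi_n .$$

Let $\varphi$ be the standard normal density. The function $e^{-x^2/(2s)}\varphi(x-t)$ is a normal density with variance $s/(1+s)$, multiplied by a constant not exceeding $1$. Hence
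$$\sup_t\Big|\int\chi_s(x)\varphi(x-t)\,dx\Big|\le\lambda^{s/(1+s)}<\varepsilon$$
for all large $s$. Fix such an $s$. Then $\sup_\theta|E_\theta\chi_s(\sqrt n\,\bar\xi_n)|\le\varepsilon$ for all large $n$. To see this, it is enough to consider sequences $\theta_n$ along which $\sqrt n\,\theta_n$ has a finite or infinite limit. In the first case the central limit theorem applies. In the second the expectation tends to $0$ by Chebyshev's inequality. Since $(1+\varepsilon)/(1-\varepsilon)=1+\eta$, for large $m$ we have
$$N\in\mathcal S_{1+\eta},\qquad \frac1m+\sup_\theta E_\theta\frac1N\le\frac{1+\varepsilon}{2n}+\frac2{n^2}. \tag{19}$$

For a fixed positive integer $M$, take the uniform prior on the points $\theta=j\ell/\sqrt n$, $|j|\le M$, and put
$$\Phi_M(x)=\min_t\sum_{|j|\le M}\varphi(x-j\ell)(t-j\ell)^2 .$$
The likelihood ratio of the first $n$ signs at $\theta=j\ell/\sqrt n$, with respect to $\theta=0$, is a function of $x=\sqrt n\,\bar\xi_n$. It converges to $\varphi(x-j\ell)/\varphi(x)$ uniformly on bounded sets. In the Bayes risk, keep only the event that $N=n$ and $x$ lies in a bounded interval. Apply the central limit theorem at $\theta=0$, and then let the interval increase to $R$. This gives
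$$\liminf_{m\to\infty}2n\,\mathcal E(N)\ge\frac1{2M+1}\int(1-\chi_s(x))\,\Phi_M(x)\,dx .$$
Combining this with (11) and (19), and letting $s\to\infty$, we obtain
$$(1+\varepsilon)\Gamma_*\ge\frac1{2M+1}\int(1-\cos wx)\,\Phi_M(x)\,dx .$$
If $M'\le M$ and $|j|\le M-M'$, then $\Phi_M(x+j\ell)\ge\Phi_{M'}(x)$. The factor $1-\cos wx$ is nonnegative and has period $\ell$. Letting $M\to\infty$ and then $M'\to\infty$, we conclude that
$$(1+\varepsilon)\Gamma_*\ge\int_0^\ell(1-\cos wx)\,\Phi_\infty(x)\,dx. \tag{20}$$
Here $\Phi_\infty$ is defined by the sum over all integers $j$. It is the increasing limit of $\Phi_{M'}$, because the coefficients of the quadratic in $t$ converge.

By the Poisson summation formula,
$$\vartheta(x):=\ell\sum_{j=-\infty}^\infty\varphi(x-j\ell)=1+2\sum_{j\ge1}\lambda^{j^2}\cos jwx .$$
The weights $\ell\varphi(x-j\ell)$, placed at the points $j\ell-x$, have total mass $\vartheta$, first moment $\vartheta'$ and second moment $\vartheta+\vartheta''$. Therefore
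$$\ell\,\Phi_\infty=\vartheta+\vartheta''-\vartheta'^2/\vartheta .$$
As $\eta\to0$, the last term is $O(w^2\lambda^2)$ uniformly in $x$. By orthogonality of the cosines, the right side of (20) equals
$$1+\lambda(w^2-1)+O(w^2\lambda^2).$$
Since $\lambda\sim\varepsilon\sim\eta/2$ and $w^2\sim2\log(1/\eta)$, it follows that $\Gamma_*\ge1+(1-o(1))\eta\log(1/\eta)$. □

## 6. Examples

We return to the original normalization. The first two examples evaluate the constants. The third shows that the stopping property is needed.

**Example 1.** If $k=1$, or if the range of $z$ has a centre of symmetry, then $D=2\rho$. Hence $\Gamma(m,\infty)\sim2\log\log m$, and Theorem 3 applies. In particular, consider a binomial probability under squared error loss. The largest minimax risk over $\mathcal T_h$ is asymptotic to $\frac12h\log\log(1/h)$, while a rule in $\mathcal T_h$ which is independent of the data gives at most $h/4$.

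**Example 2.** Let $z$ be the vector of indicators of a measurable partition of $\mathcal Y$ into $k\ge2$ nonempty sets, and let $C$ be the identity, as in He [7]. Then $D^2=2$ and $\rho^2=1-1/k$. Therefore
$$\Gamma(m,\infty)\sim\frac k{k-1}\log\log m .$$

**Example 3.** Let $\mathcal Y=\{0,1\}$, $z(y)=y$, $C=1$ and $m=n\binom{2n}n$. Rank $U_1,\ldots,U_{2n}$, breaking ties at random. Put $N=n$ if the first $n$ observations are the $n$ largest or the $n$ smallest, and $N=m$ otherwise. This is not a stopping rule. It is exactly ancillary, since
$$f(n)=q:=2\Big/\binom{2n}n$$
for every $P$. By (5), $v_m(f)\le m^2q/(2n)$.

The ranks are independent of $B=U_1+\dots+U_{2n}$. If the first $n$ observations are the largest, they contain $\min(B,n)$ ones. If they are the smallest, they contain $\max(B-n,0)$ ones. In both cases their order is uniformly random, and each case has probability $q/2$.

Compare the first case under $p=1/4$ with the second under $p=3/4$. By the local limit theorem, both counts are approximated in total variation by the same discretized normal law, with mean $n/2$ and variance $3n/8$. Since $(t-\frac14)^2+(t-\frac34)^2\ge\frac18$ for all $t$, the uniform prior on $\{1/4,3/4\}$ gives $r_m(N)\ge(1-o(1))m^2q/32$. Thus, as $n\to\infty$,
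$$\frac{r_m(N)}{v_m(f)}\ge(1-o(1))\frac n{16}\sim\frac{\log m}{16\log4}.$$
An ancillary sample size which looks ahead can therefore cost a factor of order $\log m$, whereas no stopping rule costs more than order $\log\log m$.
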